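# Learning-Augmented $k$-means from Coarse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning-augmented $k$-means assume that the predictor supplies one label for each optimal cluster. We study coarse predictors, whose classes may merge several clusters. We assume that every optimal cluster has at least a $1-\alpha$ fraction of its points in one predicted class, and that each class holds at most $s$ clusters in this sense. The errors are adversarial, and the number of clusters in each class is unknown.

For $m$ points in any dimension, we give a randomized $(1+\epsilon+O(\sqrt\alpha))$-approximation that uses at most $k$ centers. The hidden constant does not depend on $s$. The running time is $(s/\epsilon)^{O(s/\epsilon)}(m/\epsilon)^{O(1/\epsilon^2)}$ times a polynomial in the input size. For fixed $\epsilon$, this is polynomial for every $k$ as long as $s=O(\log m/\log\log m)$.

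We also show that the loss has the right order. For every fixed $\alpha>0$, a ratio of $1+\Omega(\sqrt\alpha)$ is NP-hard even when the classes have equal sizes, each holds exactly two clusters, and both false positive and false negative rates are at most $\alpha$. In finite metric spaces, the method gives a $(1+\epsilon+O(\alpha))$-approximation for $k$-median in polynomial time for fixed $s$ and $\epsilon$.

## 1 INTRODUCTION

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the points of $P\subset\mathbb R^d$ to their nearest centers. It is APX-hard (Awasthi et al., 2015), and a recent polynomial-time algorithm achieves ratio $3+\ln2+\epsilon$ (Anand et al., 2026). In high dimension, the known $(1+\epsilon)$-approximations take time exponential in $k$ (Feldman et al., 2007; Jaiswal et al., 2014).

Predicted labels offer a way around this barrier (Gamlath et al., 2022; Ergun et al., 2022). In the model of Ergun et al., the predictor divides $P$ into $k$ classes. The $i$-th class agrees with the $i$-th optimal cluster up to an $\alpha$ fraction of false positives and false negatives. They obtained a $(1+O(\alpha))$-approximation for large clusters. Nguyen et al. (2023) removed the size condition and covered all $\alpha<1/2$, and Huang et al. (2025) made the running time linear in the data size. Later work treats general metrics (Fan & Shin, 2025) and high-dimensional $k$-median (Cheng et al., 2026).

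All of these results need a bijection between classes and clusters. Yet the motivating predictors, such as the training labels mentioned by Huang et al., rarely provide one. Their experiments use up to $k=50$ clusters on MNIST and CIFAR10, which have ten classes each, and they build predictors by corrupting the output of Lloyd's algorithm. A classifier usually separates groups of clusters and says nothing about the structure inside a group. This leads to the question studied here: *can coarse and noisy labels break a large $k$-means instance into small ones, at almost no loss?*

Without noise the answer is easy. One clusters each class for every possible number of centers and distributes the budget by dynamic programming. With noise, the natural adaptations fail:

- If each class serves all of its own points, a single mislabeled point can use up a center that is needed elsewhere.
- If each class discards an $\alpha$ fraction of its points, it can discard a whole cluster.
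- If points may rely on the centers of other classes, two classes can each leave a region to the other.

In each case the ratio is unbounded, however small $\alpha>0$ is.

### 1.1 OUR CONTRIBUTION

We call a labeling *$(\alpha,s)$-coarse* if every optimal cluster has a home class containing a $1-\alpha$ fraction of it, and no class is home to more than $s$ clusters. For such labelings, Theorem 1 gives a $(1+\epsilon+O(\sqrt\alpha))$-approximation whose running time is exponential in $s$ instead of $k$. The algorithm finds the number of centers for each class itself and never exceeds the budget $k$. Some restriction on $s$ is necessary, since putting all points in one class gives a $(0,k)$-coarse labeling.

The algorithm lets a class hand points over to the centers of a constant-factor solution, which we call anchors. An anchor need not be open in the final solution, so it accepts only a mass of $O(\alpha)$ times the size of its own cell. A linear program coordinates the classes, and they are then rounded independently.

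Rounding overloads some anchors, and opening these may exceed the budget. The main step is to show that the extra centers can be paid back. In expectation, they are only an $O(\alpha)$ fraction of a set of centers that can be dropped while the cost stays within a constant factor of the optimum.

Theorem 2 shows that a loss of order $\sqrt\alpha$ is unavoidable already for $s=2$, even with false positives bounded by $\alpha$. Merging clusters in pairs therefore raises the achievable loss from $O(\alpha)$ to $\Theta(\sqrt\alpha)$. Theorem 3 (Appendix A.4) extends the algorithm to finite metrics and to $k$-median.

Table 1 compares the results. Our algorithm does not run in linear time, and its constants are not optimized. When a bijection with two-sided error $\alpha$ is available, the earlier algorithms remain preferable.

**Table 1:** Results for Euclidean $k$-means. In the last three rows, $\epsilon$ is fixed.

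| Reference | Labels | Ratio | Time |
|---|---|---|---|
| Nguyen et al. (2023) | bijection, two-sided error $\alpha<1/2$ | $1+O(\frac{\alpha}{1-2\alpha})$ | $O(md\log m)$ |
| Huang et al. (2025) | bijection, two-sided error $\alpha<1/2$ | $1+O(\frac{\alpha}{1-2\alpha})$ | $O(md\log(kd))$ |
| Anand et al. (2026) | none | $3+\ln 2+\epsilon$ | polynomial |
| Feldman et al. (2007) | none | $1+\epsilon$ | $2^{\tilde O(k)}+{}$polynomial |
| Theorem 1 | $(\alpha,s)$-coarse | $1+\epsilon+O(\sqrt\alpha)$ | $s^{O(s)}\cdot{}$polynomial |

Several ingredients come from earlier work:

- The candidate lists use the filtering of Lin & Vitter (1992) and the sampling arguments of Inaba et al. (1994), Jaiswal et al. (2014) and Bhattacharya et al. (2018).
- Using a constant-factor solution to handle points that a partition cuts badly appears in Cohen-Addad et al. (2021), where the algorithm draws the partition at random.
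- The last step is the reverse greedy rule of Chrobak et al. (2006). Its rerouting inequality is standard in local search (Gupta & Tangwongsan, 2008).

A related exact-budget result for metric $k$-median (OpenAI, 2026) takes an anchor solution as advice. It needs accurate proxies for all but logarithmically many clusters, and it gives ratio $1+2/e+\epsilon$.

## 2 PRELIMINARIES

Let $P\subset\mathbb R^d$ be a multiset of $m$ points. We assume $2\le k\le m$, since the other cases are trivial. We write $\delta(p,q)$ for distance, $\delta(p,C)=\min_{c\in C}\delta(p,c)$, and $\delta^2(X,C)=\sum_{p\in X}\delta^2(p,C)$. The mean of $X$ is $\overline X$. For a function $f$ on points, $f(X)=\sum_{p\in X}f(p)$. All constants hidden by $O(\cdot)$ are absolute.

Fix an optimal clustering $P_1^*,\dots,P_k^*$ with nonempty clusters, centers $c_1^*,\dots,c_k^*$ and cost $\mathrm{OPT}$.

**Learning-Augmented $k$-means with Coarse Labels.** The input contains $\alpha\in[0,1)$, an integer $s\geq1$, and a partition of $P$ into nonempty classes $P_1,\dots,P_L$. The partition is *$(\alpha,s)$-coarse* if there is a map $h:[k]\to[L]$ with
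$$|P_j^*\cap P_{h(j)}|\ge(1-\alpha)|P_j^*|\quad\text{for all }j,\qquad |h^{-1}(i)|\le s\quad\text{for all }i.$$
The map $h$ and the numbers $|h^{-1}(i)|$ are unknown, and some of these numbers may be zero. Let $Q_j=P_j^*\cap P_{h(j)}$. The points of $P_j^*\setminus Q_j$ are called *stray*. The goal is to find at most $k$ centers of minimum cost.

We use Minkowski's inequality, the bound $(x+y)^2\le2x^2+2y^2$, and the following known facts.

**Lemma 1** (Inaba et al., 1994). *For a finite multiset $X$ and a point $c$, we have $\delta^2(X,c)=\delta^2(X,\overline X)+|X|\delta^2(c,\overline X)$. If $c$ is the mean of $T$ independent uniform samples from $X$, then $\mathbb E\,\delta^2(X,c)=(1+1/T)\,\delta^2(X,\overline X)$.*

**Lemma 2** (Feige, 2006). *If $X$ is a sum of independent nonnegative random variables, each of mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.*

**Anchors.** Local search over the data points finds, in polynomial time, a set $A$ of at most $k$ points with $\Phi:=\delta^2(P,A)=O(\mathrm{OPT})$ (Gupta & Tangwongsan, 2008). We call its elements *anchors*. For any location $x$, let $a(x)$ be its nearest anchor, with ties broken by a fixed order. Let $V_a=\{p\in P:a(p)=a\}$ and $n_a=|V_a|$.

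If $\Phi=0$, we return $A$. Otherwise we may assume that $|A|=k$ and that every $n_a$ is positive, because a missing or unused anchor can be placed on a data point outside $A$. Thus $\mathrm{OPT}\le\Phi=O(\mathrm{OPT})$. We also assume $\alpha\le1/384$, since otherwise $A$ already has ratio $1+O(\sqrt\alpha)$.

**Configurations.** A *configuration* of class $i$ consists of a set $C_i$ of at most $s$ centers and numbers $x_{pa}\ge0$ for $p\in P_i$ and $a\in A$. We require $x_p:=\sum_ax_{pa}\le1$, with equality if $C_i=\emptyset$. We say that a fraction $x_{pa}$ of $p$ is *routed* to $a$. The *nominal cost* of $p$ and the *load* of class $i$ on $a$ are
$$b(p)=(1-x_p)\,\delta^2(p,C_i)+\sum_{a}x_{pa}\,\delta^2(p,a),\qquad \ell_{ia}=\frac1{n_a}\sum_{p\in P_i}x_{pa},$$
where $0\cdot\infty=0$. The *total load* on $a$ is $\ell_a=\sum_i\ell_{ia}$. The nominal cost treats the anchors as if they were open, although they do not count toward the budget.

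## 3 THE ROUTE-AND-SAMPLE ALGORITHM

This section builds a short list of candidate center sets for each class. The obstacle is that a class may consist mostly of stray points, spread over the cells of many anchors. We first use a linear program to split the class into points that can all be routed at once and points that lie near $O(s)$ locations. Sampling then finds good centers.

In the following program all variables are nonnegative, and $q$ ranges over the class of $p$.
$$\begin{aligned}\min\ &\sum_{p}v_p,\qquad\text{where } v_p=\sum_q u_{pq}\,\delta^2(p,q)+\sum_a x_{pa}\,\delta^2(p,a),\\ \text{s.t. }&\sum_qu_{pq}+\sum_ax_{pa}=1\ \ \forall p,\qquad u_{pq}\le y_q\ \ \forall p,q,\\ &\sum_{q\in P_i}y_q\le s\ \ \forall i,\qquad \sum_px_{pa}\le\alpha n_a\ \ \forall a.\end{aligned}\tag{LP1}$$

---

**Algorithm 1** Route-and-Sample

**Input:** The classes, the anchors $A$, parameters $\alpha$, $s$, and $\epsilon\in(0,1]$.
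**Output:** A list $\mathcal C_i$ of center sets for each class.

1. Solve (LP1). Let $W=\{p:\sum_ax_{pa}\ge1/2\}$ and $\kappa(p)=16v_p+\Phi/m$.
2. Set $T=\lceil2/\epsilon\rceil$ and $\gamma=\epsilon^2/(s(1+\ln m))$.
3. For each class $i$:
   - (a) For $p\in P_i\setminus W$, let $N_p=\{q\in P_i:\delta^2(p,q)\le4v_p\}$. Scan these points by increasing $v_p$. Add $p$ to $B_i$ if $N_p$ is disjoint from the sets of all points added before.
   - (b) Draw $O(\log m)$ batches of $\lceil4T/\gamma\rceil$ independent points from $P_i$, with probabilities proportional to $\kappa$. Let $S_i$ consist of these points and $B_i$.
   - (c) Let $\mathcal C_i$ contain every set of at most $s$ centers, each of which is the mean of a multiset of $T$ points from $S_i$.

---

We begin with the stray points. Each of them can be routed to the anchor of a random member of its optimal cluster.

**Lemma 3.** *The stray points can be routed completely, with total load at most $\alpha$ on every anchor, at nominal cost at most $\sum_j\delta^2(P_j^*\setminus Q_j,c_j^*)+O(\sqrt\alpha)\,\mathrm{OPT}$.*

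This makes (LP1) feasible and yields the split described above.

**Lemma 4.** *(LP1) is feasible, and $\kappa(P)=O(\mathrm{OPT})$. The points of $W$ can be routed completely, with total load at most $2\alpha$ on every anchor and nominal cost at most $\kappa(p)$ for each $p\in W$. Moreover, $|B_i|\le4s$, and $\delta^2(p,B_i)\le\kappa(p)$ for every $p\in P_i\setminus W$.*

Points of small $\kappa$ are unlikely to be sampled. Those in $W$ can be routed cheaply, and the others are well represented by $B_i$.

**Lemma 5.** *Fix $j$ and let $i=h(j)$. There is a set $G_j\subseteq Q_j$ with $Q_j\setminus G_j\subseteq W$ and $\kappa(Q_j\setminus G_j)\le\epsilon\,\kappa(P_i)/s$. If $G_j\ne\emptyset$, then with probability at least $1-1/(100m)$, some multiset of $T$ points from $S_i$ has a mean $c_j$ satisfying*
$$\delta^2(G_j,c_j)\le(1+3\epsilon)\,\delta^2(Q_j,c_j^*)+18\epsilon\,\kappa(P_i)/s .$$

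Combining the three lemmas gives the guarantee of Algorithm 1.

**Lemma 6.** *Each list has size at most $(s/\epsilon)^{O(s/\epsilon)}m$. With probability at least $0.99$, there are configurations with center sets $C_i^\circ\in\mathcal C_i$ such that:*

- *$\sum_i|C_i^\circ|\le k$;*
- *every total load is at most $3\alpha$;*
- *the nominal cost satisfies $b^\circ(P)\le(1+O(\epsilon+\sqrt\alpha))\,\mathrm{OPT}$.*

## 4 THE ROUND-AND-REPAIR ALGORITHM

We now choose one configuration for each class and turn its nominal cost into a true cost. Set $\beta=3\alpha\le1/128$. Let $c_0$ be an absolute constant such that the cost bound in Lemma 6 is at most $c_0\Phi$.

To make the rounded cost concentrated, we guess the expensive classes. A *guess* consists of a set $H$ of at most $c_0/\epsilon^2$ classes and, for each $i\in H$, a bound $U_i\le(c_0+1)\Phi$ that is a positive multiple of $\epsilon^3\Phi$. For $i\notin H$, put $U_i=\epsilon^2\Phi$.

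A configuration of class $i$ is *admissible* if $C_i\in\mathcal C_i$, $b(P_i)\le U_i$, and $\ell_{ia}\le\beta$ for all $a$. We seek one distribution over admissible configurations for each class:
$$\min\ \sum_{i\notin H}\mathbb E\,b(P_i)\qquad\text{s.t.}\qquad\sum_i\mathbb E|C_i|\le k,\qquad\sum_i\mathbb E\,\ell_{ia}\le\beta\ \ \forall a.\tag{LP2}$$

This is a linear program of size polynomial in $m$ and the list sizes. For each $C\in\mathcal C_i$, use one variable $y_{iC}$ for its probability and one variable for each product $y_{iC}x_{pa}$. After multiplication by $y_{iC}$, all conditions on the configuration are linear in these variables.

---

**Algorithm 2** Round-and-Repair

**Input:** An instance with an $(\alpha,s)$-coarse labeling, and $\epsilon\in(0,1]$.
**Output:** At most $k$ centers.

1. Compute $A$ and run Algorithm 1.
2. For each guess for which (LP2) is feasible, solve it and do the following.
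   - (a) Let $t_i$ be the smallest value of $|C_i|$ in the support for class $i$. Choose a class $i_0$ maximizing $\mathbb E|C_i|-t_i$. Fix its configuration to one in its support with $t_{i_0}$ centers.
   - (b) Sample the configurations of all other classes independently. Say that each chosen center $c$ is *attached* to $a(c)$.
   - (c) Call an anchor $a$ *overloaded* if $\ell_a>1/8$. Let $C^+$ consist of the overloaded anchors and the chosen centers attached to anchors that are not overloaded.
   - (d) Starting from $C^+$, repeatedly delete the center whose removal increases the true cost least, until at most $k$ remain.
   - (e) Run steps (b)–(d) independently 60 times.
3. Return the cheapest of the resulting sets and $A$.

---

For the analysis, assume the event of Lemma 6. Consider the guess in which $H=\{i:b^\circ(P_i)>\epsilon^2\Phi\}$ and, for $i\in H$, $U_i$ is $b^\circ(P_i)$ rounded up. The configurations of Lemma 6 are feasible for this guess. From now on, probabilities refer to one execution of step (b). Fixing one class in step (a) creates the slack needed for Lemma 2.

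**Lemma 7.** *The following statements hold.*

1. *For all $i$ and $a$, we always have $\ell_{ia}\le\beta$, and $\mathbb E\,\ell_a\le2\beta$.*
2. *$\mathbb E\sum_i|C_i|\le k$, and $\Pr[\sum_i|C_i|\le k]\ge1/13$.*
3. *$\mathbb E\,b(P)=O(\mathrm{OPT})$, and $b(P)\le(1+O(\epsilon+\sqrt\alpha))\,\mathrm{OPT}$ with probability at least $0.99$.*

Define $g(p)=b(p)+\delta^2(p,A)$. This quantity depends only on the configuration of the class of $p$, and $\mathbb E\,g(P)=O(\mathrm{OPT})$. For a center set $Y$, the error caused by treating anchors as open is measured by
$$\Gamma(Y)=\sum_p\sum_ax_{pa}\,\delta^2(a,Y).$$

Call an anchor *vacant* if no chosen center is attached to it. Let $X$ be the set of anchors that are overloaded or not vacant. The set $X$ is used only in the analysis.

Routes may form cycles, in which the points of one cell rely on a second cell whose points rely on the first. The next lemma shows that such cycles are harmless once the overloaded anchors are open.

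**Lemma 8.** *In every outcome, each $Y\in\{C^+,X\}$ is nonempty and satisfies*
$$\Gamma(Y)\le44\sum_p\min\{\ell_{a(p)},1/8\}\,g(p)\qquad\text{and}\qquad\delta^2(P,Y)\le21\,g(P).$$

Independence then bounds the true cost of $C^+$.

**Lemma 9.** *There is a random variable $M\ge0$ such that*
$$\sqrt{\delta^2(P,C^+)}\le\sqrt{b(P)+M}+\sqrt{\Gamma(C^+)}\qquad\text{and}\qquad\mathbb E[M+\Gamma(C^+)]=O(\alpha)\,\mathrm{OPT}.$$

It remains to restore the budget. Let $\nu$ be the number of anchors that are both vacant and overloaded. Every other overloaded anchor replaces at least one chosen center, so
$$|C^+|\le\sum_i|C_i|+\nu.$$
A bound such as $\mathbb E\nu=O(\alpha k)$ would not suffice, because deleting even one center can be arbitrarily expensive. We therefore compare $\nu$ with the *deletion price*
$$\lambda=\min_{\emptyset\ne Y\subsetneq A}\frac{\delta^2(P,Y)}{k-|Y|}.$$
The next lemma says that extra centers are rarely needed when deletions are expensive.

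**Lemma 10.** *$\mathbb E\nu\le128\beta\,\mathbb E[k-|X|]$. Consequently, $\mathbb E[\lambda\nu]=O(\alpha)\,\mathrm{OPT}$.*

**Lemma 11.** *If $|C|>k$, then one deletion in step (d) multiplies $\delta^2(P,C)+8\Phi$ by at most $1+\lambda/\Phi$.*

These bounds give the main result.

**Theorem 1.** *Given an $(\alpha,s)$-coarse labeling and $\epsilon\in(0,1]$, a randomized algorithm returns at most $k$ centers whose cost is at most $(1+\epsilon+O(\sqrt\alpha))\,\mathrm{OPT}$ with probability at least $0.9$. The hidden constant is absolute. The running time is $(s/\epsilon)^{O(s/\epsilon)}(m/\epsilon)^{O(1/\epsilon^2)}$ times a polynomial in the input size.*

If the labeling is not coarse, we return $A$ whenever (LP1) is infeasible. The output is never worse than $A$, so it is a constant-factor approximation for arbitrary labels.

## 5 THE LOWER BOUND

A class that holds two clusters can have two equally good ways to place its centers. We use this freedom to encode a cut. The reduction starts from the APX-hardness of Max-Cut in cubic graphs (Alimonti & Kann, 2000), in the following gap form. There is $\tau>0$ such that, given a cubic graph on $n$ vertices and a number $\mu\le3n/2$, it is NP-hard to decide whether the maximum cut is at least $\mu$ or at most $\mu-\tau n$. As in Awasthi et al. (2015), edges are represented by sums of basis vectors.

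Let $R=\max\{R_0,\lceil1/\sqrt\alpha\rceil\}$ for a large absolute integer $R_0$, and let $w=1/(50R^2)$. Take an orthonormal basis of $\mathbb R^{3n}$ with vectors $f_v,e_v^1,e_v^2$ for each vertex $v$, and set $k=2n$. The instance has two kinds of sites.

- Each vertex $v$ has four *corners* $Rf_v\pm e_v^1\pm e_v^2$, each of weight $1$.
- Each edge $uv$ has two *edge sites* $R(f_u+f_v+e_u^t+e_v^t)$, for $t\in\{1,2\}$, each of weight $w$.

To obtain an unweighted instance, take $50R^2$ copies of each corner and one copy of each edge site. The class of $v$ contains its corners. For each edge, one site joins the class of each endpoint. All classes then have the same size.

For an assignment $\sigma$ of values in $\{1,2\}$ to the vertices, let $C_\sigma$ consist of the $2n$ points $Rf_v\pm e_v^{\sigma(v)}$.

**Lemma 12.** *In some optimal clustering, each cluster consists of two adjacent corners of one vertex, together with sites of edges incident to that vertex.*

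**Lemma 13.** *Let $K=4n+3nw(3R^2+1)-3nwR$. The cost of $C_\sigma$ is $K-2wR\cdot\mathrm{cut}(\sigma)$. The minimum of these costs exceeds $\mathrm{OPT}$ by at most $216nw^2R^2$.*

Each cut edge thus saves $2wR=\Theta(\sqrt\alpha)$, while the total cost is $O(n)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every fixed $\alpha\in(0,1)$, it is NP-hard to approximate Euclidean $k$-means within $1+c\sqrt\alpha$ given an $(\alpha,2)$-coarse labeling. The dimension is part of the input. The statement holds even if all classes have equal size, each is home to exactly two clusters, and at most an $\alpha$ fraction of each class is stray.*

## 6 CONCLUSION

A predictor does not need to identify the optimal clusters. It suffices that it keeps most of each cluster together and places few clusters in each class. For fixed $\alpha>0$ and fixed $s\ge2$, Theorem 1 with $\epsilon=\sqrt\alpha$ and Theorem 2 show that the best ratio in randomized polynomial time is $1+\Theta(\sqrt\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether this ratio can be reached in time nearly linear in the data size.

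## A APPENDIX

### A.1 MISSING PROOFS IN SECTION 3

**Proof of Lemma 3.** For $p\in P_j^*\setminus Q_j$, set $x_{pa}=|P_j^*\cap V_a|/|P_j^*|$. These fractions sum to $1$. The mass routed to $a$ is at most $\sum_j\alpha|P_j^*\cap V_a|=\alpha n_a$. Moreover,
$$F:=\sum_j\sum_{p\in P_j^*\setminus Q_j}\sum_ax_{pa}\,\delta^2(c_j^*,a)\le\alpha\sum_j\sum_{q\in P_j^*}\delta^2(c_j^*,a(q))\le2\alpha(\mathrm{OPT}+\Phi).$$
Let $S=\sum_j\delta^2(P_j^*\setminus Q_j,c_j^*)\le\mathrm{OPT}$. By the triangle and Minkowski inequalities, the nominal cost is at most $(\sqrt S+\sqrt F)^2=S+O(\sqrt\alpha)\,\mathrm{OPT}$. $\square$

**Proof of Lemma 4.** By Lemma 1 with $T=1$, each $Q_j$ contains a point $q_j$ with $\delta^2(Q_j,q_j)\le2\delta^2(Q_j,c_j^*)$. Set $y_{q_j}=1$, assign $Q_j$ to $q_j$, and route the stray points by Lemma 3. This solution is feasible and has value $O(\mathrm{OPT})$. Hence $\kappa(P)=O(\mathrm{OPT})$.

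For $p\in W$, rescale its variables $x_{pa}$ so that they sum to $1$. This at most doubles the loads, and the nominal cost of $p$ is at most $2v_p\le\kappa(p)$.

For $p\in P_i\setminus W$, we have $\sum_qu_{pq}>1/2$. By Markov's inequality, at most $1/4$ of $u$-mass lies outside $N_p$. Therefore $\sum_{q\in N_p}y_q\ge1/4$. The sets $N_p$ for $p\in B_i$ are disjoint, so $|B_i|\le4s$. Finally, each $N_p$ meets $N_{p'}$ for some $p'\in B_i$ with $v_{p'}\le v_p$. Thus $\delta(p,p')\le4\sqrt{v_p}$. $\square$

**Proof of Lemma 5.** Let $\eta=\gamma\,\kappa(P_i)$.

*The set $G_j$.* List the points of $Q_j\cap W$ as $p_1,p_2,\dots$ in non-increasing order of $\kappa$. Let $r$ be the largest index with $\kappa(p_r)\ge\eta/r$, or $0$ if there is none. Put $G=G_j=Q_j\setminus\{p_l:l>r\}$. Then
$$\kappa(Q_j\setminus G)\le\sum_{l\le m}\eta/l\le\eta(1+\ln m)\le\epsilon\,\kappa(P_i)/s.$$

*Proxies.* Suppose $G\ne\emptyset$, and call $p\in G$ *light* if $\kappa(p)<\eta/|G|$. A point of $G\cap W$ has $\kappa(p)\ge\eta/r\ge\eta/|G|$, so it is not light. The proxy $p'$ of a light point $p$ is its nearest point in $B_i$. Every other point of $G$ is its own proxy. By Lemma 4, $\sum_{p\in G}\delta^2(p,p')\le\eta$. Let $G'$ be the multiset of proxies.

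*Sampling.* A draw equals any given non-light point of $G$ with probability at least $\gamma/|G|$. It can therefore be generated as follows. With probability $\gamma$, mark the draw and choose a uniform $p\in G$. If the draw is marked and $p$ is not light, output $p$. In all other cases, output a point from the residual distribution.

For each marked draw, the proxy $p'$ belongs to $S_i$, and these proxies are independent uniform samples from $G'$. By Chebyshev's inequality, a batch has at least $T$ marked draws with probability at least $1/2$. Given this event, let $c_j$ be the mean of its first $T$ proxies. By Lemma 1 and Markov's inequality, $\delta^2(G',c_j)\le(1+\epsilon)\,\delta^2(G',\overline{G'})$ with probability at least $1/2$. Among $O(\log m)$ batches, one succeeds except with probability $1/(100m)$.

*Cost.* We have $\delta^2(G',\overline{G'})\le\delta^2(G',c_j^*)$. Applying Minkowski's inequality twice gives
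$$\sqrt{\delta^2(G,c_j)}\le\sqrt{1+\epsilon}\Big(\sqrt{\delta^2(G,c_j^*)}+\sqrt\eta\Big)+\sqrt\eta\le\sqrt{(1+\epsilon)\,\delta^2(Q_j,c_j^*)}+3\sqrt\eta.$$
Now square, using $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ and $\eta\le\epsilon^2\kappa(P_i)/s$. $\square$

**Proof of Lemma 6.** We have $|S_i|=O(s\epsilon^{-3}\log^2m)$ and $|\mathcal C_i|\le(|S_i|^T+1)^s$. The size bound follows from $(\ln m)^r\le r!\,m$ with $r=O(s/\epsilon)$.

With probability at least $0.99$, Lemma 5 holds for every $j$. Let $C_i^\circ=\{c_j:h(j)=i,\ G_j\ne\emptyset\}$. Leave the points of each $G_j$ unrouted. Route each $Q_j\setminus G_j$ by Lemma 4, and route the stray points by Lemma 3. This uses at most $k$ centers, and each total load is at most $2\alpha+\alpha$.

Each class is home to at most $s$ clusters, so $\sum_j\kappa(P_{h(j)})/s\le\kappa(P)$. The nominal cost is therefore at most
$$(1+3\epsilon)\,\mathrm{OPT}+19\epsilon\,\kappa(P)+O(\sqrt\alpha)\,\mathrm{OPT},$$
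and $\kappa(P)=O(\mathrm{OPT})$. $\square$

### A.2 MISSING PROOFS IN SECTION 4

**Proof of Lemma 7.**

(1) Admissibility gives $\ell_{ia}\le\beta$. The classes other than $i_0$ put expected load at most $\beta$ on $a$, and class $i_0$ adds at most $\beta$.

(2) Let $\Delta$ be the maximum in step (a). Fixing $i_0$ lowers the expected number of centers by $\Delta$, so it is now at most $k-\Delta$. If $\Delta=0$, the number of centers is deterministic. Otherwise, the variables $(|C_i|-t_i)/\Delta$ are independent and nonnegative, with means at most $1$. By Lemma 2, with probability at least $1/13$ the number of centers is less than its mean plus $\Delta$.

(3) The classes in $H$ always cost at most $\sum_{i\in H}U_i\le\sum_{i\in H}b^\circ(P_i)+c_0\epsilon\Phi$. The costs of the other classes are independent and lie in $[0,\epsilon^2\Phi]$. By optimality in (LP2), their sum has mean at most $\sum_{i\notin H}b^\circ(P_i)+\epsilon^2\Phi$, where the last term accounts for $i_0$. Its variance is at most $\epsilon^2\Phi$ times its mean, which is $O(\epsilon^2\Phi^2)$. Chebyshev's inequality and Lemma 6 finish the proof. $\square$

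**Proof of Lemma 8.** For $p\in P_i$ with $x_p<1$, let $c(p)$ be its nearest center in $C_i$. Write $c=c(p)$. Since $\delta(c,a(c))\le\delta(c,a(p))$, we have $\delta(p,a(c))\le2\delta(p,c)+\delta(p,A)$. Hence
$$(1-x_p)\,\delta^2(p,a(c))\le8\,g(p).\tag{1}$$

The set $Y$ contains $c$ or $a(c)$, and it contains every overloaded anchor. If $x_p=1$ for all $p$, then $\sum_an_a\ell_a=m$, so some anchor is overloaded. Thus $Y\ne\emptyset$ in every case, and $(1-x_p)\,\delta^2(p,Y)\le8g(p)$ for all $p$.

Put $e(p)=\sum_ax_{pa}\,\delta^2(a,Y)$, so that $e(P)=\Gamma(Y)<\infty$. Splitting $p$ into its unrouted and routed fractions gives
$$\delta^2(p,Y)\le8g(p)+\sum_ax_{pa}\big(2\delta^2(p,a)+2\delta^2(a,Y)\big)\le10\,g(p)+2\,e(p).\tag{2}$$
It follows that $\delta^2(a(p),Y)\le2\delta^2(p,A)+2\delta^2(p,Y)\le22g(p)+4e(p)$.

Now $\Gamma(Y)=\sum_an_a\ell_a\,\delta^2(a,Y)$, and overloaded anchors contribute zero to this sum. Therefore
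$$\Gamma(Y)=\sum_p\min\{\ell_{a(p)},\tfrac18\}\,\delta^2(a(p),Y)\le22\sum_p\min\{\ell_{a(p)},\tfrac18\}\,g(p)+\tfrac12\Gamma(Y).$$
This proves the first bound, and in particular $\Gamma(Y)\le5.5\,g(P)$. Summing (2) over $p$ proves the second. $\square$

**Proof of Lemma 9.** Call $p$ *displaced* if $x_p<1$ and $a(c(p))$ is overloaded. Let $M=8\sum_{p\text{ displaced}}g(p)$. If $x_p<1$ and $p$ is not displaced, then $c(p)\in C^+$. Together with (1), this gives
$$\sum_p\Big[(1-x_p)\,\delta^2(p,C^+)+\sum_ax_{pa}\,\delta^2(p,a)\Big]\le b(P)+M.$$
On each routed fraction, use $\delta(p,C^+)\le\delta(p,a)+\delta(a,C^+)$. Minkowski's inequality then yields the first claim.

For the second claim, condition on the configuration of the class of $p$. This fixes $g(p)$, and it fixes $c(p)$ when that is defined. By independence and Lemma 7(1), every anchor has conditional expected load at most $3\beta$. So $p$ is displaced with conditional probability at most $24\beta$, and $\mathbb EM\le192\beta\,\mathbb E\,g(P)$.

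Similarly, $\mathbb E[\ell_{a(p)}g(p)]\le3\beta\,\mathbb E\,g(p)$, so Lemma 8 gives $\mathbb E\,\Gamma(C^+)\le132\beta\,\mathbb E\,g(P)$. $\square$

**Proof of Lemma 10.** Let $Z_a$ be the number of chosen centers attached to $a$, counted separately for each class. Let $N$ be the number of vacant anchors.

Fix an anchor $a$ with $\Pr[Z_a=0]>0$. Let $J$ be the set of classes that attach a center to $a$ with probability greater than $1/2$. Then
$$|J|\le2\,\mathbb EZ_a\le2+2\,\mathbb E(Z_a-1)_+.$$

The event $Z_a=0$ is an intersection of independent events, one for each class. For $i\notin J$, the event of class $i$ has probability at least $1/2$, so conditioning at most doubles $\mathbb E\,\ell_{ia}$. For $i\in J$, we still have $\ell_{ia}\le\beta$. Hence $\mathbb E[\ell_a\mid Z_a=0]\le(4+|J|)\beta$. By Markov's inequality,
$$\Pr[a\text{ is vacant and overloaded}]\le8\beta(4+|J|)\Pr[Z_a=0]\le48\beta\Pr[Z_a=0]+16\beta\,\mathbb E(Z_a-1)_+.$$
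The same bound is trivial when $\Pr[Z_a=0]=0$.

Since $|A|=k$, we have $\sum_a(Z_a-1)_+=\sum_i|C_i|-k+N$. By Lemma 7(2), its expectation is at most $\mathbb EN$. Summing over the anchors gives $\mathbb E\nu\le64\beta\,\mathbb EN$. Now $N=\nu+(k-|X|)$ and $64\beta\le1/2$, so $\mathbb E\nu\le128\beta\,\mathbb E[k-|X|]$.

Finally, $X$ is a nonempty subset of $A$. By the definition of $\lambda$ and Lemma 8, every outcome satisfies $\lambda(k-|X|)\le\delta^2(P,X)\le21\,g(P)$. Taking expectations proves the second claim. $\square$

**Proof of Lemma 11.** Let $Y$ attain $\lambda$. For each $y\in Y$, protect a center of $C$ nearest to $y$. More than $k-|Y|$ centers remain unprotected.

Every point $p$ is within distance $2\delta(p,Y)+\delta(p,C)$ of a protected center. So deleting an unprotected center raises the cost of each point it serves by at most $8\delta^2(p,Y)+\delta^2(p,C)$. Averaging over the unprotected centers, some deletion costs at most
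$$\frac{8\,\delta^2(P,Y)+\delta^2(P,C)}{k-|Y|}\le\frac\lambda\Phi\big(8\Phi+\delta^2(P,C)\big).$$
The inequality uses $\delta^2(P,Y)\ge\Phi$, which holds because $Y\subseteq A$. $\square$

**Proof of Theorem 1.** Assume the event of Lemma 6, and consider the guess specified in Section 4. By Lemmas 7, 9 and 10 and Markov's inequality, with probability at least $1/13-0.02>0.05$ we have simultaneously
$$\sum_i|C_i|\le k,\qquad b(P)\le(1+O(\epsilon+\sqrt\alpha))\,\mathrm{OPT},\qquad M+\Gamma(C^+)+\lambda\nu=O(\alpha)\,\mathrm{OPT}.$$

In this event, Lemma 9 gives $\delta^2(P,C^+)\le(1+O(\epsilon+\sqrt\alpha))\,\mathrm{OPT}$. Step (d) makes at most $\nu$ deletions. By Lemma 11, they add at most
$$\big(e^{\lambda\nu/\Phi}-1\big)\big(\delta^2(P,C^+)+8\Phi\big)=O(\alpha)\,\mathrm{OPT}.$$
The overall failure probability is at most $0.01+0.95^{60}<0.1$. Dividing $\epsilon$ by an absolute constant gives the stated ratio.

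There are $(m/\epsilon)^{O(1/\epsilon^2)}$ guesses. Each takes time polynomial in the input size and the list sizes, which Lemma 6 bounds. $\square$

### A.3 MISSING PROOFS IN SECTION 5

**Proof of Lemma 12.** Let $D_v$ be the ball of radius $5$ around $Rf_v$. An edge site has squared distance $3R^2$ from $Rf_v$ if $v$ is an endpoint of its edge, and $5R^2$ otherwise. For large $R_0$, the balls are disjoint. Moreover, the squared distance from an edge site to any point of $D_v$ is below $3.1R^2$ if $v$ is an endpoint, and above $3.1R^2$ otherwise.

We first show that at most $24$ edge sites lie within squared distance $3.1R^2$ of any point. Each site has squared norm $4R^2$. It is orthogonal to all but at most nine other sites, and its inner product with each of those is at most $2R^2$. So the average squared distance from $r$ sites to any point is at least $4R^2-22R^2/r$. This exceeds $3.1R^2$ when $r\ge25$.

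Take $2n$ optimal centers, and assign each site to a nearest center. Let $k_v$ centers lie in $D_v$, and let $k_0$ lie outside all balls. A corner of $v$ served from outside $D_v$ pays more than $12$. Hence the four corners of $v$ pay in total at least $48$, $8$, $4$ and $2$ when $k_v$ is $0$, $1$, $2$ and $3$, respectively.

Call $v$ *regular* if $k_v=2$ and its corners pay less than $5$. Let $I$ be the set of all other vertices. For every $v\in I$, the corners pay at least $5-3(k_v-2)$. Since $\sum_{v\in I}(k_v-2)=-k_0$, the corners of $I$ pay at least $5|I|+3k_0$ in total.

Now remove every center that is not in the ball of a regular vertex, and open $Rf_v\pm e_v^1$ for each $v\in I$. There are still $2n$ centers. The corners of regular vertices lose nothing, and the corners of $I$ save at least $|I|+3k_0$.

Every edge site now pays less than $3.1wR^2=0.062$. Its cost can rise only if a removed center was within squared distance $3.1R^2$ of it. There are at most $6|I|+24k_0$ such sites, so they lose at most $0.4|I|+1.5k_0$. Optimality forces $I=\emptyset$ and $k_0=0$.

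Thus the corners of each vertex are divided between its two centers at cost below $5$. A split into three corners and one costs at least $16/3$. A split into diagonal pairs, or no split, costs at least $8$. The corners are therefore divided into adjacent pairs. Finally, every edge site is served from the ball of one of its endpoints. $\square$

**Proof of Lemma 13.** Under $C_\sigma$, every corner pays $1$. The site of type $t$ on the edge $uv$ pays $w(3R^2+1-2R)$ if $t\in\{\sigma(u),\sigma(v)\}$, and $w(3R^2+1)$ otherwise. There are $3n$ edge sites, and the first case applies to $3n/2+\mathrm{cut}(\sigma)$ of them. This proves the formula.

Take the clustering of Lemma 12. The midpoints of its corner pairs form a set $C_\sigma$. Each cluster has weight between $2$ and $3$. It contains edge weight at most $6w$, all within distance $2R$ of its midpoint. Its mean is therefore within $6wR$ of that midpoint. By Lemma 1, moving the $2n$ centers to the midpoints adds at most $2n\cdot3\cdot(6wR)^2$. $\square$

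**Proof of Theorem 2.** In the clustering of Lemma 12, give each cluster the class of its vertex as its home. Only edge sites can be stray. They make up at most a $3w\le\alpha$ fraction of each cluster and of each class. So the labeling has all the stated properties.

Choose $R_0$ large enough that $216wR\le\tau$, and let $\Lambda=K-2wR\mu$. We may assume $\mu\ge0$, so $0<\Lambda\le5n$. If the maximum cut is at least $\mu$, then $\mathrm{OPT}\le\Lambda$. If it is at most $\mu-\tau n$, then Lemma 13 gives
$$\mathrm{OPT}\ge\Lambda+\tau wRn\ge\Big(1+\frac{\tau}{250R}\Big)\Lambda.$$
Since $R\le(R_0+2)/\sqrt\alpha$, a $(1+c\sqrt\alpha)$-approximation separates the two cases for a small enough absolute constant $c$. $\square$

### A.4 EXTENSION TO FINITE METRICS AND THE $k$-MEDIAN OBJECTIVE

Let $P$ be a finite metric space of $m$ points, with centers chosen from $P$. The cost is $\sum_p\delta^z(p,C)$, where $z=1$ gives $k$-median and $z=2$ gives $k$-means. Coarse labelings are defined with respect to an optimal clustering for this cost.

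**Theorem 3.** *For $z\in\{1,2\}$, given an $(\alpha,s)$-coarse labeling and $\epsilon\in(0,1]$, a randomized algorithm returns at most $k$ centers of cost at most $(1+\epsilon+O(\alpha^{1/z}))\,\mathrm{OPT}$ with probability at least $0.9$. Its running time is $m^{O(s)}(m/\epsilon)^{O(1/\epsilon^2)}$ times a polynomial in the input size.*

**Proof.** Replace $\delta^2$ by $\delta^z$ in all definitions. Local search again supplies the anchors (Gupta & Tangwongsan, 2008). Skip Algorithm 1, and let each $\mathcal C_i$ contain all subsets of $P$ of size at most $s$.

The proof of Lemma 3 uses only the triangle and Minkowski inequalities. It now bounds the nominal cost of the stray points by $(S^{1/z}+F^{1/z})^z=S+O(\alpha^{1/z})\,\mathrm{OPT}$. Take $C_i^\circ=\{c_j^*:h(j)=i\}$ and route only the stray points. This gives the three conclusions of Lemma 6, with nominal cost $(1+O(\alpha^{1/z}))\,\mathrm{OPT}$.

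The proofs in Appendix A.2 use no Euclidean structure. Their relaxed triangle inequalities remain true with exponent $1$, so Lemmas 8, 10 and 11 hold as stated. Lemma 7 holds with $\alpha^{1/z}$ in place of $\sqrt\alpha$, and Lemma 9 holds with $z$-th roots in place of square roots. The proof of Theorem 1 then gives the claimed ratio. $\square$
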